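# Distributed Nonconvex Optimization with Exact Convergence and an Optimal Privacy Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** The algorithm DPP² of Ou, Wang, Liu and Lu reaches stationarity at rate $O(1/K)$ on smooth nonconvex problems over networks, and converges linearly under the Polyak–Łojasiewicz (P-Ł) condition. However, its certified pure differential privacy budget grows exponentially with the number of iterations $K$. Under the same assumptions, we obtain both convergence guarantees with a budget of at most $768\,dK$, simultaneously for all $K$, where $d$ is the dimension. We then prove that this order is optimal. On every fixed network and in every dimension $d\ge27$, any protocol with worst-case error $O(1/K)$ needs budget $\Omega(dK)$, even with unlimited communication and local computation. The minimax error at budget $\epsilon$ is therefore $\Theta(\min\{1,d/\epsilon\})$ when the other problem constants are fixed. There is no logarithmic gap, and the dimension need not grow with the accuracy.

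## I. Introduction

We consider $N\ge2$ networked nodes that jointly solve
$$\min_{x\in\mathbb R^d} f(x)=\sum_{i=1}^N f_i(x),\tag{1}$$
where the smooth, possibly nonconvex function $f_i$ is known only to node $i$. Gradient-tracking and primal-dual methods find stationary points of (1) efficiently [2], [3], but their messages reveal information about the local objectives.

Differential privacy (DP) limits this leakage. Methods that perturb their messages, such as [4], [5], reach a neighborhood of a solution, and obstructions to exact convergence are known for several classes of algorithms [6], [7]. The work closest to ours is DPP² [1]. It converges exactly, at rate $O(1/K)$ in general and linearly under the P-Ł condition [1, Theorems 1 and 2]. Its noise decays like $r^k$, and its certified budget over $K$ iterations is $\Theta(r^{-K})$ [1, Theorem 3].

Later methods give different guarantees. RPP [8] attains $O(1/K)$ with perturbed messages but states no DP guarantee. PartPSP [9] has a linear sample-level budget and rate $O(K^{-1/3})$ with stochastic gradients. The method of [10] offers approximate DP only.

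Lower bounds for stationarity mostly count oracle queries or restrict the form of the algorithm [3], [11]. Recent papers show that the query exponent of gradient descent is optimal already in fixed dimension [12], [13]. Query bounds do not constrain privacy, because a node can inspect its entire objective without revealing anything. Communication bounds for unrestricted protocols are available for global minimization [14] and for discrete local search [15]. They do not determine the budget needed for the $O(1/K)$ rate.

**Table I.** Guarantees for nonconvex problems after $K$ iterations.

| Method | Pure DP budget | Stationarity rate | Linear rate under P-Ł |
|---|---|---|---|
| RPP [8] | none stated | $O(1/K)$ | – |
| PartPSP [9] (stochastic, sample-level) | $\Theta(K)$ | $O(K^{-1/3})$ | – |
| DPP² [1] | $\Theta(r^{-K})$ | $O(1/K)$ | yes |
| **This paper** | $\le768\,dK$ | $O(1/K)$ | yes |
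| **Any protocol, $d\ge27$** | $\Omega(dK)$ | if $O(1/K)$ | |

Our contributions are the following.

1. **Exact convergence with a linear budget.** We develop Zoomed Private Gradient Tracking (ZPGT). It has both convergence guarantees of DPP² and budget $O(dK)$. It needs no gradient bound and no knowledge of the horizon or the P-Ł constant (Theorems 1–3).
2. **A matching lower bound in fixed dimension.** For every $d\ge27$, budget $\Omega(dK)$ is necessary for error $O(1/K)$ (Theorem 4). This covers the regime of [1], where $d$ is fixed and $K\to\infty$.
3. **The privacy–accuracy trade-off.** The two bounds determine the minimax error in $d$ and $\epsilon$ up to constant factors (Corollary 1).

Section II sets up the problem and Section III describes ZPGT. Sections IV and V state its convergence and privacy guarantees. Section VI presents the lower bounds, and Section VII concludes. The proofs are in the Appendix.

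**Notation.** The norm $\|\cdot\|$ is Euclidean, and bold letters stack local vectors. We write $\bar x=\frac1N\sum_i x_i$ and $\bar{\mathbf x}=\mathbf 1\otimes\bar x$. The letters $c,C$ denote positive absolute constants. Mutual information $I$ is in nats, and $d_H^2(P,Q)=1-\int\sqrt{dP\,dQ}$ is the squared Hellinger distance. For a bit string $\omega$, the string $\omega^i$ has bit $i$ flipped.

## II. Problem Formulation

### A. Distributed Optimization Problem

The nodes communicate over a connected undirected graph. We use the assumptions of [1].

**Assumption 1.** Each $f_i$ is $M$-smooth, that is, $\nabla f_i$ is $M$-Lipschitz, with $M>0$.

**Assumption 2.** $f^*:=\inf f>-\infty$.

**Assumption 3.** $\mathbf L=\mathbf P\otimes\mathbf I_d$, where $\mathbf P$ is symmetric and positive semidefinite, has null space $\operatorname{span}(\mathbf 1)$, and has $p_{ij}=0$ for distinct non-adjacent nodes.

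We scale $\mathbf P$ so that its largest eigenvalue is $1$, and write $g$ for its smallest positive eigenvalue. The optimality gap is
$$W(\mathbf x)=M^2\|\mathbf x-\bar{\mathbf x}\|^2+\frac1N\Big\|\sum_i\nabla f_i(x_i)\Big\|^2 .$$
It differs from the gap in [1] only by the weight $M^2$, which gives both terms the same units.

### B. Differential Privacy

A *protocol* runs for any finite number of rounds. Each message may be any measurable function of the sender's entire objective, the earlier messages, public randomness, and the sender's private randomness. Private randomness is independent across nodes, so there are no shared secret keys.

The observation $\mathcal O$ consists of all messages and the public randomness. At the end, each node computes a decision $x_i$, which need not be observed. This model includes DPP² with its sequence $\{\eta^k\}$ fixed, as in the privacy proof of [1].

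**Definition 1** ([1], [4]). Two function sets are *$\delta$-adjacent* if they differ at only one node $i_0$, and $\sup_x\|\nabla f^{(1)}_{i_0}(x)-\nabla f^{(2)}_{i_0}(x)\|\le\delta$.

**Definition 2.** A protocol is *$\epsilon$-DP* if $\mathbb P^{(1)}(\mathcal O\in E)\le e^\epsilon\,\mathbb P^{(2)}(\mathcal O\in E)$ for all $\delta$-adjacent function sets and all events $E$.

We will use the standard *rectangle property*. By induction over the messages, the private random seeds remain independent given the messages so far. Hence the conditional law of each new message or final decision depends on the objectives only through that of its own node. For finitely many candidate objectives, the law of $\mathcal O$ therefore has a density, with respect to a fixed measure, that is a product of one factor per node.

## III. Algorithm Development

In DPP², the noise vanishes while the bound on the sensitivity of a message does not. ZPGT makes the two shrink together.

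### A. Private Gradient Estimation

Node $i$ keeps a gradient estimate $m_i^k$ and a radius $R_i^k>0$. Let $\operatorname{clip}$ be the projection onto the ball of radius $6$. Fix $u\ge0$ and $r\in(0,1)$. After moving to $x_i^{k+1}$, the node computes
$$\tilde R_i^k=R_i^k+M\|x_i^{k+1}-x_i^k\|+ur^k,\qquad z_i^k=\operatorname{clip}\Big(\frac{\nabla f_i(x_i^{k+1})-m_i^k}{\tilde R_i^k}\Big)+w_i^k.\tag{2}$$
The noises $w_i^k$ are independent, with density proportional to $e^{-64d\|w\|}$. The node then zooms in or out:
$$(m_i^{k+1},R_i^{k+1})=\begin{cases}(m_i^k+\tilde R_i^kz_i^k,\ \tilde R_i^k/4),&\|z_i^k\|<5,\\ (m_i^k,\ 4\tilde R_i^k),&\|z_i^k\|\ge5.\end{cases}\tag{3}$$

Several ingredients are known. Clip21 [16] clips the error of a running estimate, and [8], [17] scale perturbations with the last step. Zooming comes from quantized control [18], private adaptation of a clipping radius appears in [19], and the noise is that of [20]. The following lemma lets us combine them without any bound on the gradients.

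**Lemma 1.** Let $S(e,R)=R+\|e\|^2/R$ and $z=\operatorname{clip}(e/R)+w$, with $w$ as above. Put $(e^+,R^+)=(e-Rz,R/4)$ if $\|z\|<5$, and $(e^+,R^+)=(e,4R)$ otherwise. For all $e\in\mathbb R^d$ and $R>0$,
$$\mathbb E\,S(e^+,R^+)^2\le \tfrac13S(e,R)^2 .$$

*Proof.* See Appendix A.

### B. Distributed Implementation

The estimates drive a gradient-tracking iteration [2].

> **Algorithm 1 (ZPGT).** Choose public $\mathbf x^0$ and $R_i^0>0$, and a stepsize $0<\alpha\le g^2/(22M)$. Set $\mathbf m^0=\mathbf y^0=0$. For $k=0,1,\dots$:
> 1. Each node sends $(x_i^k,y_i^k)$ to its neighbors.
> 2. $\mathbf x^{k+1}=(\mathbf I-\mathbf L)\mathbf x^k-\alpha\mathbf y^k$.
> 3. Each node performs (2) and (3).
> 4. $\mathbf y^{k+1}=(\mathbf I-\mathbf L)\mathbf y^k+\mathbf m^{k+1}-\mathbf m^k$.

As in DPP², each node evaluates one gradient and transmits two vectors per iteration. We do not use the variable-mixing tier of [1]. The transmitted decisions are themselves covered by the DP guarantee.

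## IV. Convergence Analysis

Assumptions 1–3 hold throughout this section. Define
$$X^k=M^2\|\mathbf x^k-\bar{\mathbf x}^k\|^2,\qquad Y^k=\|\mathbf y^k-\bar{\mathbf y}^k\|^2,\qquad \Phi^k=\sum_iS\big(\nabla f_i(x_i^k)-m_i^k,R_i^k\big)^2,$$
$$V^k=\frac{f(\bar x^k)-f^*}{\alpha}+\frac{120}{g}X^k+gY^k+6\Phi^k,\qquad \Gamma=V^0+\frac{28Nu^2}{1-r^2}.$$

### A. Stationarity Guarantee

**Lemma 2.** With $\mathbb E_k$ denoting expectation given the state at time $k$,
$$\mathbb E_kV^{k+1}\le V^k-\frac{\|\nabla f(\bar x^k)\|^2}{2N}-5X^k-\frac{g^2}{2}Y^k-\frac34\Phi^k+14Nu^2r^{2k}.$$

**Theorem 1.** For every $K\ge0$,
$$\frac1{K+1}\sum_{k=0}^K\mathbb E\,W(\mathbf x^k)\le\frac{4\Gamma}{K+1}.$$
Moreover, $W(\mathbf x^k)\to0$ almost surely.

*Proofs.* See Appendix B.

### B. Global Optimum Guarantee

**Assumption 4 (P-Ł).** For some $\nu>0$ and all $x$, $\|\nabla f(x)\|^2\ge2\nu(f(x)-f^*)$.

**Theorem 2.** Suppose that Assumption 4 also holds, and let $\theta=\max\{1-\frac{\alpha\nu}N,\,1-\frac g{24},\,\frac{1+r^2}2\}<1$. For every $k\ge0$,
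$$\mathbb E\Big[X^k+\frac{f(\bar x^k)-f^*}{\alpha}\Big]\le\Gamma\theta^k .$$

*Proof.* See Appendix B.

## V. Differential Privacy

**Theorem 3.** For every $K$ and every $\delta>0$, the first $K$ iterations of ZPGT are $\epsilon_K$-DP with
$$\epsilon_K=64d\sum_{k=0}^{K-1}\min\Big\{12,\frac{\delta}{ur^k}\Big\}\le768\,dK ,$$
where $\delta/0=\infty$.

*Proof.* See Appendix C.

**Remark 1.** The second entry of the minimum has the form of the summand in [1, Theorem 3]. As there, a large $u$ meets any prescribed budget at any prescribed horizon. The improvement is that every summand is also capped at $768d$.

Retuning the noise of DPP² for each horizon does not give this improvement. With its other parameters fixed, its convergence constant grows with $\sum_k\theta_k^2$ and its certified budget grows with $\sum_{k\le K}\theta_k^{-1}$, where $\theta_k$ are the noise scales. If the first sum stays bounded, Hölder's inequality makes the second $\Omega(K^{3/2})$.

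## VI. Optimality of the Privacy Budget

### A. Lower Bound for Stationarity

Let $\mathcal F(M,\Delta)$ be the class of function sets satisfying Assumption 1, $f(0)-f^*\le\Delta$, and $\|\nabla f_i(0)\|^2\le M\Delta$ for all $i$. This class is convex.

We hide a function between two nodes. For a finite set $\Lambda$, node 1 holds $\xi=(\xi_\lambda)_{\lambda\in\Lambda}$ with $\xi_\lambda\in\{(\pm1,0),(0,\pm1)\}$. Node 2 holds $\zeta=(\zeta_\lambda)_{\lambda\in\Lambda}$ with $\zeta_\lambda\in\{\pm1\}^2$. The *pattern* of $(\xi,\zeta)$ is $\{\lambda:\langle\xi_\lambda,\zeta_\lambda\rangle=1\}$. This is a geometric form of the versatile gadget of Göös and Pitassi [21].

**Lemma 3.** There are absolute constants $T_0,C_1,c_1>0$ such that the following objects exist for each $T\ge T_0$:

- an integer $n\ge T/(2T_0)$ and finite sets $\Lambda,\Sigma$ with $|\Sigma|\le T^2$;
- sets $Z(\omega)\subseteq\Lambda$ and values $\sigma(\omega)\in\Sigma$, for $\omega\in\{0,1\}^n$;
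- functions $F_1^\xi,F_2^\zeta$ on $\mathbb R^{27}$ and a measurable decoder $\hat\sigma:\mathbb R^{27}\to\Sigma$.

With $F=F_1^\xi+F_2^\zeta$, they satisfy:

(a) For each $\omega$, the $n$ sets $Z(\omega^i)\setminus Z(\omega)$ are pairwise disjoint, and $\sigma(\omega^i)\ne\sigma(\omega)$ for all $i$.

(b) Both functions are $C_1$-smooth, their gradients at $0$ have norm at most $C_1\sqrt T$, and $F(0)-\inf F\le C_1T$. Replacing $\xi$ or $\zeta$ changes the corresponding gradient by at most $C_1\sqrt T$ everywhere.

(c) If $(\xi,\zeta)$ has pattern $Z(\omega)$ and $\|\nabla F(x)\|<c_1$, then $\hat\sigma(x)=\sigma(\omega)$.

*Proof.* See Appendix D.

Lemma 3 is the main new step. Hiding a descending path is a classical device for query bounds [22], [23], and [15] uses gadgets to hide one in a sum of two functions on a graph. Here the path must have $\Omega(T)$ disjoint alternatives in a fixed dimension, and both summands must stay uniformly smooth.

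The next lemma combines the block-sensitivity reduction of [21], [24] with the information argument of [25].

**Lemma 4.** Suppose that, given $(\xi,\zeta)$, a random variable $\Pi$ has a density $p_1(\xi,\cdot)p_2(\zeta,\cdot)$ with respect to a fixed measure. Suppose also that $I(\xi,\zeta;\Pi)\le I_0$ for every distribution of $(\xi,\zeta)$. Let $Q_Z$ be the law of $\Pi$ when $(\xi,\zeta)$ is uniform among the pairs with pattern $Z$. Then, for pairwise disjoint sets $\mathcal B_i\subseteq\Lambda\setminus Z$,
$$\sum_id_H^2(Q_Z,Q_{Z\cup\mathcal B_i})\le8I_0 .$$

*Proof.* See Appendix E.

**Theorem 4.** Let $d\ge27$ and $\kappa=\lceil\sqrt{M\Delta}/\delta\rceil$. On any network, the output $\mathbf x$ of any protocol that is $\epsilon$-DP on $\mathcal F(M,\Delta)$ satisfies
$$\sup_{\mathcal F(M,\Delta)}\mathbb E\,W(\mathbf x)\ge\frac{c\,M\Delta}{N(1+\kappa\epsilon/d)} .$$

*Proof.* See Appendix F.

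Apply Theorem 4 to a uniformly random iterate. A running-average guarantee $\Gamma'/K$ on this class then forces
$$\epsilon\ge\frac d\kappa\Big(\frac{cM\Delta K}{N\Gamma'}-1\Big).$$
This holds even if the algorithm is tuned to $K$.

**Corollary 1.** Let $\mathcal E(d,\epsilon)$ be the infimum, over $\epsilon$-DP protocols, of $\sup_{\mathcal F(M,\Delta)}\mathbb E\,W(\mathbf x)$. For all $d\ge27$ and $\epsilon>0$,
$$\frac{cM\Delta}{N\kappa}\min\Big\{1,\frac d\epsilon\Big\}\le\mathcal E(d,\epsilon)\le C(N+g^{-2})M\Delta\min\Big\{1,\frac d\epsilon\Big\}.$$

*Proof.* Theorem 4 gives the lower bound. For the upper bound, run ZPGT with $\mathbf x^0=0$, $R_i^0=\sqrt{M\Delta}$, $u=0$ and $\alpha=g^2/(22M)$. Then $\Gamma\le(22g^{-2}+24N)M\Delta$. Stop at $K=\lfloor\epsilon/(768d)\rfloor$, output a uniformly random iterate, and apply Theorems 1 and 3. ∎

### B. Lower Bound under the P-Ł Condition

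For linear convergence, the standard packing argument [20] suffices in every dimension.

**Proposition 1.** Let $f_1(x)=\frac M2\|x-p\|^2$ and let the other objectives be zero. If an $\epsilon$-DP protocol has $\mathbb E\|x_2-p\|^2\le\eta^2$ for all $\|p\|\le\delta/(2M)$, then
$$\epsilon\ge d\ln\frac{\delta}{8M\eta}-\ln\frac43 .$$

*Proof.* See Appendix G.

On these instances, a guarantee of the form in Theorem 2 gives $\eta^2=O(\theta^K)$. It therefore forces $\epsilon\ge\frac12dK\ln(1/\theta)-O(d)$. Letting $\eta\to0$ also shows that no bounded budget supports such a guarantee for all $K$.

## VII. Conclusions

Both exact convergence guarantees of DPP² can be achieved with a pure privacy budget of order $dK$. This order is necessary for the $O(1/K)$ rate in every dimension $d\ge27$, and for a given linear rate in every dimension.

We have not determined the optimal dependence on $N$, on the P-Ł condition number, or on $\delta$ when $\delta\ll\sqrt{M\Delta}$. The general nonconvex case with $d<27$ is also left open. The results are theoretical, and the numerical constants are not optimized.

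## Appendix

Symbols introduced in one appendix are local to it.

### A. Proof of Lemma 1

Write $S=S(e,R)$ and $S^+=S(e^+,R^+)$. Suppose first that $\|w\|\le1/4$.

- If $\|z\|\ge5$, then $\|e\|\ge4R$. Hence $S^+=4R+\|e\|^2/(4R)\le\|e\|^2/(2R)\le S/2$.
- If $\|z\|<5$, then $\|\operatorname{clip}(e/R)\|<6$, so no clipping occurred and $e^+=-Rw$. Hence $S^+=R/4+4R\|w\|^2\le R/2\le S/2$.

For arbitrary $w$, the first branch gives $S^+\le4S$. The second gives $S^+\le R/4+4(\|e\|+5R)^2/R\le105S$, by Cauchy–Schwarz.

The variable $64d\|w\|$ has the Gamma$(d,1)$ law. A Chernoff bound gives $\mathbb P(\|w\|>1/4)\le(16e^{-15})^d<5\cdot10^{-6}$. Therefore
$$\mathbb E(S^+)^2\le\big(\tfrac14+105^2\cdot5\cdot10^{-6}\big)S^2\le \tfrac13S^2.\qquad∎$$

### B. Proofs of Lemma 2 and Theorems 1 and 2

We drop the index $k$ and mark time $k+1$ by $+$. Put $a=\alpha M$, $\varrho=ur^k$, $U=N\|\bar m\|^2$ and $D=M^2\|\mathbf x^+-\mathbf x\|^2$. By induction $\bar y=\bar m$, so $\bar x^+=\bar x-\alpha\bar m$. The errors $e_i=\nabla f_i(x_i)-m_i$ satisfy $\sum_i\|e_i\|^2\le\Phi/4$, because $S(e,R)\ge2\|e\|$.

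(i) *Descent.* We have
$$N\big\|\tfrac1N\nabla f(\bar x)-\bar m\big\|^2\le\sum_i\|\nabla f_i(\bar x)-m_i\|^2\le2X+\Phi/2.$$
Since $f$ is $NM$-smooth and $a\le1/2$, the descent lemma and polarization give
$$\frac{f(\bar x^+)-f(\bar x)}\alpha\le-\frac{\|\nabla f(\bar x)\|^2}{2N}-\frac U4+X+\frac\Phi4.\tag{4}$$

(ii) *Consensus.* On vectors with zero average, $\mathbf I-\mathbf L$ has norm $1-g$. Convexity of the squared norm, and the orthogonal splitting of $\mathbf x^+-\mathbf x$ into its average and the remainder, give
$$X^+\le(1-g)X+a^2Y/g,\qquad D\le2X+2a^2Y+a^2U.\tag{5}$$

(iii) *Estimation.* Let $v=M\|x_i^+-x_i\|$. Cauchy–Schwarz gives $(\|e_i\|+v)^2/(R_i+v)\le\|e_i\|^2/R_i+v$. Hence
$$S\big(\nabla f_i(x_i^+)-m_i,\tilde R_i\big)\le S(e_i,R_i)+2v+\varrho.$$
Lemma 1 and the inequality $(p+q)^2\le\frac32p^2+3q^2$ yield
$$\mathbb E_k\Phi^+\le\Phi/2+8D+2N\varrho^2.\tag{6}$$

(iv) *Tracking.* We have $\|\mathbf m^+-\mathbf m\|^2\le3(D+\Phi/4+\Phi^+/4)$. With (6), this gives
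$$\mathbb E_kY^+\le(1-g)Y+(2\Phi+9D+2N\varrho^2)/g.\tag{7}$$

Add these bounds with the weights in $V$, and bound the resulting term $57D$ by (5):
$$\begin{aligned}\mathbb E_kV^+-V\le{}&-\frac{\|\nabla f(\bar x)\|^2}{2N}-5X-\frac34\Phi-\Big(\frac14-57a^2\Big)U\\&-\Big(g^2-114a^2-\frac{120a^2}{g^2}\Big)Y+14N\varrho^2.\end{aligned}$$
Since $a\le g^2/22$ and $g\le1$, Lemma 2 follows.

For Theorem 1, smoothness gives $W(\mathbf x)\le3X+2\|\nabla f(\bar x)\|^2/N$. Summing Lemma 2 and using $V\ge0$ gives $\sum_{k\ge0}\mathbb E\,W(\mathbf x^k)\le4\Gamma$. Both claims follow.

For Theorem 2, Lemma 2 and Assumption 4 give $\mathbb EV^{k+1}\le\theta\,\mathbb EV^k+14Nu^2r^{2k}$. Hence
$$\mathbb EV^k\le\theta^k\Big(V^0+\frac{14Nu^2}{\theta-r^2}\Big)\le\Gamma\theta^k.\qquad∎$$

### C. Proof of Theorem 3

The messages are functions of $(z_i^k)_{i,\,k<K}$ and the public parameters, so it suffices to prove DP for these variables. Given the earlier $z$'s, the quantities $x_i^{k+1}$, $m_i^k$ and $\tilde R_i^k\ge ur^k$ are the same for two adjacent function sets.

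The conditional density of $z_i^k$ therefore changes only for $i=i_0$. Since $\operatorname{clip}$ is nonexpansive and its range has diameter $12$, the center of that density moves by at most $\min\{12,\delta/(ur^k)\}$. The log-density changes by at most $64d$ times this distance. Summing over $k$ proves the theorem. ∎

### D. Proof of Lemma 3

We dig a thin descending *pipe* into a rising background. The pipe passes through wide flat *chambers*, each containing a smaller copy of the construction. A chamber carries most of the depth accumulated so far, which lets the pipe inside it be thin without losing smoothness. The position of the pipe records a checksum of its past choices.

Let $s(v)=10v^3-15v^4+6v^5$ on $[0,1]$, extended by $0$ on the left and by $1$ on the right. It is $C^2$, and $2\min\{s,1-s\}\le s'\le2$. In any dimension, put $\chi(y)=1-s(\|y\|-1)$. Then $\chi=1$ for $\|y\|\le1$, $\chi=0$ for $\|y\|\ge2$, and
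$$\|\nabla\chi\|\ge2\min\{\chi,1-\chi\}=1-|1-2\chi|.\tag{8}$$

List $\mathbb Z^8$ by nondecreasing norm as $p(0)=0,p(1),\dots$, so that $\|p(i)\|\le Ci^{1/8}$. We identify binary vectors with integers. Dots denote time derivatives, and $T_0$ is a sufficiently large absolute constant.

#### (i) The recursive schedule

A *schedule of length* $T\ge T_0^{4/5}$ consists of:

- a partition of $[0,T]$ into *slots*, whose endpoints are called *checkpoints*;
- $n$ bits, each read in one slot, with distinct labels $\ell_i\in\mathbb F_2^k$ whose first coordinate is $1$;
- for each $\omega\in\{0,1\}^n$, a path $\gamma_\omega:[0,T]\to\mathbb R^8\times\mathbb R^8$;
- a pipe radius $r(t)$, with $r(0)=r(T)=\sqrt T$;
- chambers $e$, each with an opening checkpoint $t_e$, center $\gamma_\omega(t_e)$, depth $b_e(t)$ and radius $\rho_e(t)$.

Only the paths and the centers depend on $\omega$. The *checksum* and the *pipe depth* are
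$$\sigma(\omega)=\sum_i\omega_i\ell_i,\qquad a(t)=T+2t-\sum_eb_e(t).$$
Every path starts at $0$ and ends at $12\sqrt T\,p(\sigma(\omega))$. Vectors of $\mathbb R^8$ are placed in the first factor unless stated otherwise.

A quantity *moves* from $v_1$ to $v_2$ in a slot $[t_1,t_2]$ if it equals
$$v_1+(v_2-v_1)\,s\Big(3\frac{t-t_1}{t_2-t_1}-1\Big).$$
Thus nothing moves in the outer thirds of a slot. Paths, radii and chamber depths stay constant unless stated otherwise.

If $T<T_0$, there is one slot, one bit with label $1$, and no chamber. The path moves from $0$ to $12\sqrt T\,p(\omega_1)$.

If $T\ge T_0$, put
$$S=T^{4/5},\qquad \tau=T^{3/4},\qquad \rho=T^{0.61},\qquad c(\sigma)=12\rho\,p(\sigma).$$
Primes refer to the schedule of length $S$. There are $q=\lfloor(T-\tau)/(S+(4+2k')\tau)\rfloor$ consecutive stages $j=0,\dots,q-1$. Stage $j$ reads $n'$ new bits with labels $(\ell_i',\operatorname{bin}j)$, where $\operatorname{bin}j$ has $\lceil\log_2q\rceil$ digits.

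Let $\sigma^-$ be the checksum of the earlier stages. Let $\sigma'$ be the checksum of the new bits in the schedule of length $S$. Its first coordinate $\sigma_1'$ is their parity, so the updated checksum is
$$\sigma^+=\sigma^-+(\sigma',\ \sigma'_1\operatorname{bin}j).\tag{9}$$
The stage starts at a time $t_0$, with the path at $c(\sigma^-)$ and $r=\sqrt T$. It has six steps. Steps 1, 2, 4 and 5 each take one slot of length $\tau$.

1. *Open.* A chamber of radius $\sqrt T$ opens. Its depth moves from $0$ to $\bar b=T+2(t_0+2\tau)-S\in[T/2,3T]$.
2. *Inflate.* The chamber radius moves to $\rho$, and $r$ moves to $\sqrt S$.
3. *Recurse.* Run the schedule of length $S$, translated by $c(\sigma^-)$. Since $a=S$ on entry, $a$ agrees with the pipe depth of this copy.
4. *Spread.* The radius $r$ moves to $\sqrt T$, and the path is $c(\sigma^-)+12r(t)p(\sigma')$.
5. *Close.* The chamber depth moves to $0$.
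6. *Route.* Use $2k'$ slots of length $\tau$. In the $l$-th, the path moves to $c(\sigma^+)+12\sqrt T\,p(\sigma'_{[l]})$, placed in the second factor for odd $l$ and in the first for even $l$. Here $\sigma'_{[l]}$ is $\sigma'$ with its first $\min\{l,k'\}$ coordinates set to zero.

The stage ends at $c(\sigma^+)$. One final slot, of length at least $\tau$, fills the remaining time and moves the path to $12\sqrt T\,p(\sigma(\omega))$.

We prove four properties by induction.

**(P1)** *$2^k\le T^{1.04}$ and $n\ge T/(2T_0)$.*

First, $2^k\le S^{1.04}\cdot2T/S\le T^{1.04}$. Next, $n/T=(qS/T)(n'/S)$, and $qS/T\ge1-T^{-1/40}$ because $k'=O(\log T)$. The product of these factors over the recursion is at least $1-\sum_{j\ge0}T_0^{-(5/4)^j/40}\ge1/2$. In the base case, $n/T>1/T_0$.

**(P2)** *The balls of radius $4r(t)$ about $\gamma_\omega(t)$, and of radius $4\rho_e(t)$ about the chamber centers, lie in $\{\|y\|\le T^{3/4}\}$. Paths and radii have speed at most $1$.*

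The base case is immediate. In the recursive case, (P1) gives
$$S^{3/4}\le\frac\rho2,\qquad12\sqrt T\|p(\sigma')\|+4\sqrt T\le CT^{0.604}\le\frac\rho2,\qquad\|c(\sigma)\|+4\rho\le CT^{0.74}\le\frac\tau{20}.\tag{10}$$
These bounds imply (P2), since a move has speed at most $6$ times its displacement divided by the slot length. They also show that, during steps 3–5, the pipe and all inner chambers stay within $\rho/2$ of $c(\sigma^-)$, even with their radii quadrupled.

**(P3)** *In each slot, the possible restrictions of $\gamma_\omega$ split into two classes such that distinct members of one class are always more than $8r(t)$ apart. Distinct possible centers of a chamber $e$ are more than $8\max_t\rho_e(t)$ apart.*

In the base case, put the two paths in different classes. In steps 1–5, different values of $\sigma^-$ give separation at least $11\rho$. For equal $\sigma^-$, use induction in step 3 and the separation $12r(t)$ in steps 4 and 5. The same reasoning applies to the centers. The final slot has separation at least $12\sqrt T$.

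In the $l$-th routing slot, classify a path by the bit being erased, using one class if $l>k'$. By (9), the starting point is in bijection with $(\sigma^+,\sigma'_{[l-1]})$. Within one class, so is the endpoint. Two distinct paths in one class therefore have starting points at least $12\sqrt T$ apart, and likewise endpoints. The two differences lie in orthogonal factors, so the paths stay at least $12\sqrt{T/2}>8\sqrt T$ apart.

**(P4)** *Up to a checkpoint $t$, the path depends only on the bits read before $t$. The point $\gamma_\omega(t)$ and the points $\gamma_{\omega^i}(t)$, for those bits $i$, are pairwise distinct.*

The first claim holds by construction. In steps 1–5, the position determines $\sigma^-$, and flips in earlier stages change $\sigma^-$ by distinct nonzero labels. Flips in the current stage preserve $\sigma^-$. They give distinct positions by induction in step 3, and hence also in steps 4 and 5. After a routing slot, the final slot, or the base slot, the position determines the checksum of all bits read so far, which proves the claim there.

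#### (ii) A function without early stationary points

Fix the top-level length $T$. Extend $\gamma_\omega$ and $r$ as constants outside $[0,T]$, and add the slots $[-T,0]$ and $[T,3T]$. Set
$$a(t)=(T+2t)\,s(4+8t/T)\quad(t\le0),\qquad a(t)=(T+2t)\big(1-s(t/T-1)\big)\quad(t\ge T).$$
Let $\mathcal K=\{(t,y)\in\mathbb R\times\mathbb R^{16}:\|y\|\le t+T/4\}$, a cone with apex $o=(-T/4,0)$. Define $h_0(t,y)=t+\operatorname{dist}((t,y),\mathcal K)^2$, which is $2$-smooth and at least $-T$. Put
$$h_\omega(t,y)=h_0(t,y)-\sum_eb_e(t)\,\chi\Big(\frac{y-\gamma_\omega(t_e)}{\rho_e(t)}\Big)-a(t)\,\chi\Big(\frac{y-\gamma_\omega(t)}{r(t)}\Big).$$
We claim that
$$\|\nabla h_\omega(t,y)\|<1/5\quad\Longrightarrow\quad t>T\ \text{ and }\ \|y-\gamma_\omega(T)\|\le2\sqrt T.\tag{11}$$

Write $h=h_\omega$, and let $\chi_p$ be the cutoff in the pipe term. The two inequalities
$$|\partial_th-(1-2\chi_p)|\le3\|\nabla_yh\|,\qquad\|\nabla_yh\|\ge1-|1-2\chi_p|\tag{12}$$
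together imply $1\le|\partial_th|+4\|\nabla_yh\|\le5\|\nabla h\|$. We distinguish four regions.

*Region 1: $t+T/4\le-\|y\|$.* Here $h_0=t+\|(t,y)-o\|^2$. Within distance $1$ of $o$, we have $\chi_p=1$ and $\dot a=2$, so $\partial_th\le-1$. Farther away, the derivative along the ray from $o$ is at least $-1+2=1$, because $a\chi_p$ is nonincreasing along that ray.

Outside Region 1, $h_0=t+\frac12(\|y\|-t-T/4)_+^2$. Thus $\partial_th_0=1-\|\nabla_yh_0\|$, and $\nabla_yh_0$ is a nonnegative multiple of $y$.

*Region 2: the remaining points with $t\le0$.* The $y$-gradient of $-a\chi_p$ is also a nonnegative multiple of $y$. Where $\chi_p>0$, we have $t\ge-T/4-2\sqrt T\ge-3T/8$, so $\dot a=2$ and $a\ge r$. Hence (12) follows from (8).

*Region 3: $t\in[0,T]$ and $\|y\|>T^{3/4}$, or $t>T$ and $\|y-\gamma_\omega(T)\|>2\sqrt T$.* Here $h=h_0$ and $\chi_p=0$, so (12) holds.

*Region 4: $t\in[0,T]$ and $\|y\|\le T^{3/4}$.* Here $h_0=t$. Consider the innermost schedule, of length $\tilde T$, that contains the current slot. The chambers enclosing this schedule do not move. Let $b$ be the depth of the chamber of its current stage, with $b=0$ if there is none. Then $\dot a+\dot b=2$. Moreover, $a\ge\tilde T^{4/5}-4\tilde T^{3/4}$ and $r\le\sqrt{\tilde T}$, so
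$$2a/r\ge\tilde T^{0.3}.\tag{13}$$
Outside the supports of the pipe and of this chamber, $\partial_th=1$. On those supports, the enclosing chambers are locally constant by (10).

Suppose first that the slot is not step 5.

- In step 1, the chamber and the pipe have the same cutoff, and act as one pipe of depth $a+b$.
- In step 2, $b$ is constant and the two are concentric, so their $y$-gradients point in the same direction.
- In step 4, the chamber is motionless and is constant on the support of the pipe.
- In the remaining slots, $b=0$.

If the center and radius of a cutoff have speed at most $1$, its time derivative is at most $3$ times the norm of its $y$-gradient. Together with (8) and (13), this gives (12) in each case.

In step 5, put $v=-\dot b\in[0,18\tilde T^{1/4}]$. Outside the pipe, $\partial_th\ge1$. Inside it, $\partial_th=1+v-(2+v)\chi_p$. With $\mu=\min\{\chi_p,1-\chi_p\}$, (8) and (13) give
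$$|\partial_th|\ge1-(2+v)\mu,\qquad\|\nabla_yh\|\ge2\mu a/r\ge(2+v)\mu.$$
Thus $\|\nabla h\|\ge1/2$. This proves (11).

#### (iii) Decomposition into atoms

We cut $h_\omega-h_0$ into pieces taken from a set $\Lambda$ of *atoms* that does not depend on $\omega$. Each atom $\lambda$ has a scale $H_\lambda$, functions $A_\lambda,B_\lambda$ of $(t,y)$, and one of five colors.

A *pipe atom* is a slot $[t_1,t_2]$ together with a possible restriction $\gamma$ of the path, extended as a constant on both sides. With $r_j=r(t_j)$, put $H=2\min\{r_1,r_2\}$ and
$$A=\frac{a(t)}{2H}\Big[s\Big(\frac{t-t_1}{r_1}\Big)-s\Big(\frac{t-t_2}{r_2}\Big)\Big]\chi\Big(\frac{y-\gamma(t)}{r(t)}\Big),$$
$$B=H\Big[s\Big(\frac{t-t_1}{r_1}+1\Big)-s\Big(\frac{t-t_2}{r_2}-1\Big)\Big]\chi\Big(\frac{y-\gamma(t)}{2r(t)}\Big).$$
Its color, one of four, records the parity of the slot's position in time order and the class in (P3). Its time support $[t_1-r_1,t_2+2r_2]$ reaches only into the adjacent motionless thirds of the neighboring slots.

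A *chamber atom* is a chamber $e$ together with a possible center $y_e$. It has the fifth color. Suppose that $e$ was created by a schedule of length $\tilde T$, and that its step 5 ends at time $t_e^*$. With $\tilde\tau=\tilde T^{3/4}$, put $H=2\sqrt{\tilde T}$ and
$$A=\frac{b_e(t)}{2H}\chi\Big(\frac{y-y_e}{\rho_e(t)}\Big),\qquad B=H\,s\Big(\frac{3(t-t_e)}{\tilde\tau}\Big)s\Big(\frac{3(t_e^*-t)}{\tilde\tau}\Big)\chi\Big(\frac{y-y_e}{2\rho_e(t)}\Big).$$

Let $Z(\omega)$ be the set of atoms that agree with $\gamma_\omega$, one for each slot and one for each chamber. We have $B=H$ wherever $A\ne0$. The time cutoffs in the pipe functions $A$ telescope to $1$ on the support of $a$. Hence
$$h_\omega=h_0-\sum_{\lambda\in Z(\omega)}2A_\lambda B_\lambda.\tag{14}$$

Suppose that an atom lies in both $Z(\omega^i)\setminus Z(\omega)$ and $Z(\omega^j)\setminus Z(\omega)$. Consider the end of its slot, or the opening checkpoint of its chamber. Both bits have been read by then, and the two flipped paths coincide there. By (P4), $i=j$. Since the labels are nonzero, this proves (a) with $\Sigma=\mathbb F_2^k$.

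We record three further properties. The support of an atom means that of $B_\lambda$.

**(A1)** *$0\le A_\lambda,B_\lambda\le H_\lambda\le2\sqrt T$. The first derivatives of $A_\lambda,B_\lambda$ are bounded by $C$, and the second derivatives by $C/H_\lambda$.*

For pipe atoms in steps 2 and 4, $H=2\tilde T^{2/5}$, and $a\le5\tilde T^{4/5}$ and $\dot a=2$ on the support. For all other atoms, $H=2\sqrt{\tilde T}$ and the depth is at most $5\tilde T$, where $\tilde T=T$ for the two added slots. In every case the depth is at most $2H^2$, and its first two derivatives are $O(H)$ and $O(1)$.

The radii and the widths of the time cutoffs are at least $H/2$. Centers and radii have speed at most $1$ and acceleration $O(1/H)$. The chain and product rules now give (A1).

**(A2)** *Pipe atoms of one color have disjoint supports.* Within one slot this follows from (P3). Different slots of equal parity give disjoint time supports.

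**(A3)** *Two distinct chamber atoms either have disjoint supports, or one is an ancestor of the other in the recursion. Near the support of a descendant, an ancestor $\mu$ has $B_\mu=H_\mu$ and constant $A_\mu=\bar A_\mu\in[H_\mu/16,3H_\mu/8]$. Scales decrease by a factor of at least $T_0^{1/10}$ per generation.*

This follows from (P3), (10), and $\bar b\in[\tilde T/2,3\tilde T]$.

Consequently, the atoms of one color whose supports contain a given point form a chain. Only the innermost atom of the chain can be nonconstant near that point.

#### (iv) Splitting between two nodes

Introduce $w\in(\mathbb R^2)^5$, and let $w_{[\lambda]}$ be the block for the color of $\lambda$. Put
$$G_\lambda=A_\lambda\xi_\lambda+B_\lambda\zeta_\lambda,\qquad\text{so that}\qquad\|G_\lambda\|\le3H_\lambda.$$
Let $c_\chi$ bound the Hessian norm of $v\mapsto\langle e,v\rangle\chi(v)$ on $\mathbb R^2$ over unit vectors $e$. Set $L=\max\{5,6c_\chi\}$. This constant does not depend on $T_0$.

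Let $O_\lambda\subset\mathbb R^2$ be the set of all possible values of $\sum_\mu(\bar A_\mu\xi_\mu+H_\mu\zeta_\mu)$, where $\mu$ runs over the ancestors of $\lambda$. It is $\{0\}$ for pipe atoms and for chamber atoms without ancestors.

By (A3), the sixteen possible values of the $\mu$-th summand are at least $H_\mu/12$ apart. Consider the outermost ancestor at which two choices differ. Since the scales decrease rapidly, distinct points of $O_\lambda$ are more than $4LH_\lambda$ apart when $T_0$ is large. The summands of
$$\phi_\lambda(v)=\sum_{v_0\in O_\lambda}(v-v_0)\,\chi\Big(\frac{v-v_0}{LH_\lambda}\Big)$$
therefore have disjoint supports. It follows that
$$\|\phi_\lambda\|\le2LH_\lambda,\qquad\|D\phi_\lambda\|\le C,\qquad\|D_v^2\langle G_\lambda,\phi_\lambda(v)\rangle\|\le3c_\chi/L\le\tfrac12.\tag{15}$$

In any chain, at most one $\phi_\lambda$ has a nonzero Hessian at a given $v$. Indeed, suppose that $v$ is within $2LH_\lambda$ of $O_\lambda$. Then $v$ is within $4H_\mu<LH_\mu$ of $O_\mu$ for every ancestor $\mu$, so $\phi_\mu$ is affine near $v$.

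Now define, on $\mathbb R^{1+16+10}$,
$$F_1^\xi=h_0+\tfrac12\|w\|^2+\sum_\lambda\big(\tfrac12A_\lambda^2+B_\lambda^2-A_\lambda B_\lambda\big)-\sum_\lambda A_\lambda\langle\xi_\lambda,\phi_\lambda(w_{[\lambda]})\rangle,$$
$$F_2^\zeta=-\sum_\lambda B_\lambda\langle\zeta_\lambda,\phi_\lambda(w_{[\lambda]})\rangle.$$

For each color, only the innermost atom contributes to derivatives involving $(t,y)$, and at most one atom contributes to the $w$-Hessian. By (A1) and the bounds on $\phi_\lambda$, both functions are $C$-smooth. The scales in a chain sum to $O(\sqrt T)$. So each sum over $\lambda$ has size $O(T)$ and gradient $O(\sqrt T)$ everywhere. This gives the gradient bounds in (b), and $F(0)\le CT$.

By (15), $F$ is $\frac12$-strongly convex in $w$. We now find its minimizer. Fix $(t,y)$ and a color, and list the chain as $1,\dots,l$, from the outside in. Put $w^*=\sum_jG_j$.

The point $\sum_{i<j}G_i$ belongs to $O_j$ and lies within $4H_j$ of $w^*$. So $\phi_j(v)=v-\sum_{i<j}G_i$ near $w^*$. The gradient of $\frac12\|v\|^2-\sum_j\langle G_j,\phi_j(v)\rangle$ therefore vanishes at $w^*$, and its minimum value is
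$$\tfrac12\|w^*\|^2-\sum_j\Big\langle G_j,\,w^*-\sum_{i<j}G_i\Big\rangle=-\tfrac12\sum_j\|G_j\|^2.$$
Since $\|G_\lambda\|^2=A_\lambda^2+2B_\lambda^2+2A_\lambda B_\lambda\langle\xi_\lambda,\zeta_\lambda\rangle$, we obtain
$$\min_wF(t,y,w)=h_0-\sum_\lambda A_\lambda B_\lambda\big(1+\langle\xi_\lambda,\zeta_\lambda\rangle\big).\tag{16}$$
The right side is at least $-CT$ for every $(\xi,\zeta)$, which completes (b).

If the pattern is $Z(\omega)$, then (16) equals $h_\omega$ by (14). Let $w^*$ now denote the full minimizer. Then $\nabla h_\omega(t,y)=\nabla_{t,y}F(t,y,w^*)$, and strong convexity gives $\|w-w^*\|\le2\|\nabla_wF(t,y,w)\|$. By smoothness,
$$\|\nabla h_\omega(t,y)\|\le C\|\nabla F(t,y,w)\|.$$
Let $\hat\sigma(t,y,w)$ be the $\sigma\in\Sigma$ for which $12\sqrt T\,p(\sigma)$ is nearest to $y$, with ties broken in a fixed order. These points are at least $12\sqrt T$ apart. So (11) proves (c) with $c_1=1/(5C)$. ∎

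### E. Proof of Lemma 4

For one coordinate, let $\xi_\lambda^*$ be the unit vector on the other axis with $\langle\xi_\lambda^*,\zeta_\lambda\rangle=\langle\xi_\lambda,\zeta_\lambda\rangle$. Let $\zeta_\lambda^*$ be $\zeta_\lambda$ with its coordinate on that other axis negated.

Replacing one of the two symbols by its starred version is a bijection that preserves the inner product. Replacing both is a bijection that reverses its sign.

Draw a pair $R$ uniformly among those with pattern $Z$. For each block, draw independent uniform $D_i\in\{1,2\}$ and $U_i\in\{0,1\}$. If $U_i=1$, node $D_i$ stars its symbols on $\mathcal B_i$. Generate $\Pi$ from the resulting pair. By independence of the $U_i$,
$$\sum_iI(U_i;\Pi\mid R,D)\le I(U;\Pi\mid R,D)\le I_0.$$

Fix $i$, $R$ and $D_{-i}$. For $a,b\in\{0,1\}$, let $P_{ab}$ be the law of $\Pi$, averaged over $U_{-i}$, when node 1 stars $\mathcal B_i$ exactly if $a=1$, and node 2 exactly if $b=1$. The two nodes use disjoint parts of $U_{-i}$, so the averaged densities still factor. Hence $d_H(P_{10},P_{01})=d_H(P_{00},P_{11})$.

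If a uniform bit selects between laws $P$ and $Q$, its mutual information with the sample is at least $\frac12d_H^2(P,Q)$. This follows from $\mathrm{KL}\ge2d_H^2$ and the triangle inequality. Therefore
$$I(U_i;\Pi\mid R,D)\ge\tfrac14\,\mathbb E\big[d_H^2(P_{00},P_{10})+d_H^2(P_{00},P_{01})\big]\ge\tfrac18\,\mathbb E\,d_H^2(P_{00},P_{11}).$$
By the bijections above, $P_{00}$ averages to $Q_Z$ and $P_{11}$ averages to $Q_{Z\cup\mathcal B_i}$. Joint convexity of $d_H^2$ completes the proof. ∎

### F. Proof of Theorem 4

(i) *Instances.* Let $m=\lfloor d/27\rfloor$ and $T=C_2(1+\kappa\epsilon/m)$, where $C_2\ge T_0$ is a large absolute constant. Put $\eta^2=\Delta/(MmT)$. Take $m$ copies of Lemma 3 on disjoint coordinate blocks $x^{(j)}\in\mathbb R^{27}$, with disjoint copies of $\Lambda$. Set
$$f_1(x)=\frac{M\eta^2}{C_1}\sum_{j=1}^mF_1^{\xi^{(j)}}(x^{(j)}/\eta),\qquad f_2(x)=\frac{M\eta^2}{C_1}\sum_{j=1}^mF_2^{\zeta^{(j)}}(x^{(j)}/\eta),$$
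and $f_i=0$ for $i>2$. By Lemma 3(b), every such instance lies in $\mathcal F(M,\Delta)$. Replacing $\xi$ or $\zeta$ changes one local gradient by at most $\sqrt{M\Delta}$.

(ii) *Information.* By linear interpolation, any two instances are joined within $\mathcal F(M,\Delta)$ by $2\kappa$ adjacent steps. So all likelihood ratios between their laws of $\mathcal O$ are at most $e^{2\kappa\epsilon}$. As in [26], this gives $I(\xi,\zeta;\mathcal O)\le2\kappa\epsilon$ for every input distribution.

Let $\Pi$ consist of $\mathcal O$ and the $m$ decoded values $\hat\sigma(x_1^{(j)}/\eta)$. We regard these values as a last message of node 1, so the rectangle property applies. They have entropy at most $2m\ln T$. Thus Lemma 4 holds with
$$I_0=2\kappa\epsilon+2m\ln T.$$

For $\omega\in\{0,1\}^{mn}$, let $Z(\omega)$ be the union of the corresponding sets in the $m$ copies. By Lemma 3(a) and Lemma 4,
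$$\sum_{i=1}^{mn}d_H^2\big(Q_{Z(\omega)},Q_{Z(\omega)\cup Z(\omega^i)}\big)\le8I_0.$$
The union is symmetric in $\omega$ and $\omega^i$. Averaging over uniform $\omega$ and using the triangle inequality therefore gives
$$\sum_{i=1}^{mn}\mathbb E_\omega\,d_H^2\big(Q_{Z(\omega)},Q_{Z(\omega^i)}\big)\le32I_0.\tag{17}$$

(iii) *Accuracy.* Put $c_2=(c_1/C_1)^2$. Suppose that $\mathbb E\|\nabla f(x_1)\|^2\le c_2M\Delta/(4T)$ on every instance. Under pattern $Z(\omega)$, Lemma 3(c) shows that each wrongly decoded copy contributes at least $c_2M\Delta/(mT)$ to $\|\nabla f(x_1)\|^2$. Hence the error probabilities $e_j(\omega)$ of the copies have average at most $1/4$.

If bit $i$ belongs to copy $j$, flipping it changes the correct value for that copy. So the total variation distance satisfies
$$\mathrm{TV}\big(Q_{Z(\omega)},Q_{Z(\omega^i)}\big)\ge1-e_j(\omega)-e_j(\omega^i).$$
Its average over $i$ and $\omega$ is at least $1/2$. Since $d_H^2\ge\frac12\mathrm{TV}^2$, Jensen's inequality makes the left side of (17) at least $mn/8$. Thus
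$$\frac{T}{2T_0}\le n\le512\Big(\frac{\kappa\epsilon}{m}+\ln T\Big),$$
which is false for large $C_2$.

Some instance therefore has $\mathbb E\|\nabla f(x_1)\|^2>c_2M\Delta/(4T)$. Finally,
$$\|\nabla f(x_1)\|^2\le2\Big\|\sum_i\nabla f_i(x_i)\Big\|^2+2M^2\|x_1-x_2\|^2\le2N\,W(\mathbf x).$$
Together with $m\ge d/54$, this proves the theorem. ∎

### G. Proof of Proposition 1

The instances are pairwise $\delta$-adjacent. Given $\mathcal O$, the law of $x_2$ does not depend on $f_1$, so $x_2$ is also $\epsilon$-DP with respect to $p$.

Choose a maximal set of admissible points $p$ that are pairwise more than $4\eta$ apart. By comparing volumes, it has at least $(\delta/(8M\eta))^d$ elements. The closed balls of radius $2\eta$ about these points are disjoint.

By Markov's inequality, each ball contains $x_2$ with probability at least $3/4$ under its own instance. Under $p=0$, it therefore contains $x_2$ with probability at least $\frac34e^{-\epsilon}$. These probabilities sum to at most $1$, which gives the claim. ∎
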